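# THE NUMBER OF SEMISMOOTH NEWTON STEPS FOR RANDOMLY ROTATED POSITIVE DEFINITE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We count the steps that the Newton method based on the minimum function needs to solve a linear complementarity problem exactly. The data are a positive definite $n\times n$ matrix, not necessarily symmetric, and a nonzero vector, written in a uniformly random orthonormal basis. The count is governed by the mean square $\rho\in[0,1)$ of the singular values of a Cayley transform, and no bound on the condition number is needed. If $\rho\le 3/7$ and $\rho$ stays away from zero, full steps from the origin reach the solution after $\log\log n/\log(3/2)+O(\log\log\log n)$ iterations, with probability tending to one. The same count holds for $\rho$ in any compact subset of $(0,1)$ if a bounded number of splitting steps is taken first. Without these steps, and for fixed $\rho$ close to one, more than $(\log n)^{1/4}$ iterations are needed. For uniformly bounded and uniformly positive definite matrices, a globally convergent variant based on the Fischer merit function solves $O(\log\log n)$ linear systems, again with probability tending to one.

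**Key Words:** Linear complementarity problem, semismooth Newton method, primal-dual active set method, finite termination, average-case complexity.

**AMS Subject Classification:** 90C33, 65K05, 60B20.

## 1 Introduction

This paper has two purposes. The first is to determine how many steps a semismooth Newton method takes to find the exact solution of a large random linear complementarity problem

$$x\ge0,\qquad F(x):=Mx+q\ge 0,\qquad x^TF(x)=0, \tag{LCP}$$

where $x^TMx>0$ for all $x\neq0$. The second is to decide whether a short preliminary phase of cheap steps can change the order of magnitude of this number.

Both questions are suggested by the comparison of De Luca, Facchinei and Kanzow [6]. Of their six search directions, only one is shown to terminate finitely on linear problems. This is the exact *Pang-Qi direction*, the Newton direction for $\Phi_P(x):=\min\{x,F(x)\}=0$. Finite termination [6, 7] gives no iteration count, because it applies in a neighborhood of the solution whose size depends on the instance. The experiments in [6] also showed that at most ten preliminary projected gradient steps roughly halved the number of failures, an effect which the convergence theory there does not address.

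The full-step Pang-Qi method is also known as block principal pivoting [9], the primal-dual active set method [8], and the Newton-min algorithm [2]. It is often observed to stop after very few iterations [9, 12]. The known guarantees are much weaker. There is a bound linear in $n$ for M-matrices [10], and linear convergence holds under a small-norm condition [16]. On the other hand, the method can cycle for P-matrices [2], even symmetric ones [5]. For other methods, Todd [19] bounded the expected number of Lemke pivots by $O(n^2)$ in sign-invariant models. Interior point methods reduce the gap of a monotone problem by a constant factor in $O(\sqrt n)$ iterations [11]; see [14] for recent progress on sufficient matrices.

We take an arbitrary positive definite instance and orient the nonnegative orthant uniformly at random. The relevant parameter is a number $\rho(M)\in[0,1)$ defined in (3). We prove that the following statements hold with probability tending to one.

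- If $\rho\le3/7$ and $\rho$ stays away from zero, the full-step method started at the origin takes
$$\frac{\log\log n}{\log(3/2)}+O(\log\log\log n)$$
iterations. During almost the whole run its order of convergence is $3/2$. This covers nonnegative least squares with a square Gaussian matrix, where the condition number is unbounded.
- If $\rho$ stays in a compact subset of $(0,1)$, the same count holds after a bounded number of splitting steps.
- If $\rho$ is fixed and close to one, omitting these steps raises the count above $(\log n)^{1/4}$.
- For uniformly bounded and uniformly positive definite matrices, $O(\log\log n)$ steps suffice from every point of a ball whose relative radius does not depend on $n$. The same bound follows for a variant of the line search scheme of [6].

We are not aware of a published result that determines the iteration count of this method in such a model.

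Several tools come from elsewhere. Sign invariance is classical in the analysis of pivoting methods [19]. The successive exposure of a random matrix comes from the theory of message passing [1, 3], and we use its form for Haar matrices [13, 18]. The use of a traceless linear step is the idea behind orthogonal and vector message passing [15, 18]. The limit theorems in [1, 18] concern a fixed number of steps with Lipschitz nonlinearities. A Newton step is discontinuous and inverts an adaptively chosen submatrix, and we must follow a growing number of such steps. Our main device is to show that every possible sign history is shared by many coordinates, which keeps the errors under control.

Section 2 collects preliminary material, and Section 3 states the algorithms and the theorems. Section 4 treats the last iterations. Section 5 gives a Gaussian description of the earlier ones, from which Section 6 derives the iteration counts. Section 7 contains some final remarks.

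Norms are Euclidean or spectral, logarithms are natural, and $P_U$ is the orthogonal projector onto $U$. A *signature* is a diagonal matrix with entries $\pm1$. For a vector $v$, $|v|$ is the componentwise modulus and $\operatorname{sgn}v$ is the signature of its signs, with $\operatorname{sgn}0=1$. The letter $c$ denotes positive constants which may change from line to line. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over the data allowed by the hypotheses.

## 2 Preliminaries

### 2.1 The Pang-Qi Step and the Cayley Transform

For $\tau>0$ put

$$C:=(\tau I+M)^{-1}(\tau I-M),\qquad b:=-2\tau(\tau I+M)^{-1}q .$$

We have $\|C\|<1$, because

$$\|(\tau I+M)v\|^2-\|(\tau I-M)v\|^2=4\tau v^TMv. \tag{1}$$

For every $x$, the vectors $z=\tau x-F(x)$ and $y=\tau x+F(x)$ satisfy $z=b+Cy$. The point $x$ is the unique solution $x^*$ of (LCP) exactly when $y=|z|$. We write $z^*$ for the corresponding $z$.

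Let $D$ be a signature with positive index set $A$ and negative index set $B$. The *basic point* $x(D)$ is defined by $F_A(x)=0$ and $x_B=0$, that is, by $y=Dz$. Its $z$-vector is

$$z(D)=(I-CD)^{-1}b. \tag{2}$$

A full Pang-Qi step from $x$ leads to $x(D)$ with $D=\operatorname{sgn}(x-F(x))$; see [6, Section 4.4]. At a basic point, $x-F(x)$ and $z$ have the same signs. Hence the full-step method is the iteration $D\mapsto\operatorname{sgn}z(D)$, whatever the value of $\tau$.

An eigenvalue $\lambda$ of $M$ contributes $(\tau^2-|\lambda|^2)/|\tau+\lambda|^2$ to $\operatorname{tr}C$. This quantity increases strictly from $-1$ to $1$ with $\tau$. Thus exactly one $\tau$, which we call *balanced*, gives $\operatorname{tr}C=0$. For this $\tau$ we define

$$\rho=\rho(M):=\tfrac1n\operatorname{tr}(C^TC). \tag{3}$$

The number $\rho$ is invariant under scaling and orthogonal similarity. If half of the eigenvalues of a symmetric $M$ equal $1$ and the others equal $\kappa$, then $\rho=(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2$. Since $\rho$ is an average, it can also be small when the condition number is arbitrarily large.

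### 2.2 The Random Model

For each $n$, let $\bar M$ be positive definite and let $\bar q\ne0$. We study (LCP) with

$$M=\Omega^T\bar M\Omega,\qquad q=\Omega^T\bar q, \tag{4}$$

where $\Omega$ is Haar distributed on the orthogonal group.

Almost surely no $z(D)$ has a zero component. Indeed, $z(D)_A=0$ forces $q_A=0$, and $z(D)_B=0$ forces $(M^{-1}q)_B=0$. For nonempty blocks these are null events. The claim follows because the law of $z(D)$ is invariant under orthogonal transformations within each block.

The next lemma allows us to choose the solution basis in advance.

**Lemma 2.1** *Let $D^*$ be a uniform random signature independent of $\Omega$, and put $\Sigma:=D^*\operatorname{sgn}z(D^*)$. Then $\Omega\Sigma$ is Haar distributed, and the solution of the problem generated by $\Omega\Sigma$ has $z$-vector $\Sigma z(D^*)$.*

**Proof.** Replacing $\Omega$ by $\Omega S$, with $S$ a signature, replaces $z(D)$ by $Sz(D)$. Hence, for each $D$, exactly one $S$ makes $D$ the solution basis, namely $S=D\operatorname{sgn}z(D)$. For a bounded measurable function $\chi$ it follows that

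$$\mathbb E\chi(\Omega\Sigma)=2^{-n}\sum_{D,S}\mathbb E\big[\chi(\Omega S);\ D\text{ is the solution basis for }\Omega S\big]=\mathbb E\chi(\Omega).$$

The last equality uses Haar invariance and the uniqueness of the solution basis. $\square$

In the proofs we use *planted coordinates*. This means that $C$, $b$ and $z(\cdot)$ are built from $\Omega$ and $z^*:=z(D^*)$, while the problem actually solved is the one generated by $\Omega\Sigma$. Its vectors are obtained from ours by multiplication with $\Sigma$. Distances are unchanged, and the signature selected at a vector $z$ is $\operatorname{sgn}(\Sigma z)$.

### 2.3 Gaussian Samples and Haar Matrices

We fix the parameters

$$L:=\lceil e^{\sqrt{\log n}}\rceil,\qquad m:=L^2,\qquad T:=L^3,\qquad \varepsilon:=e^{-L},\qquad \eta:=n^{-1/10}.$$

Note that $T=n^{o(1)}$. A *Gaussian sample* is an $n\times T$ matrix $\Xi$ with rows $g_i^T/\sqrt n$, where the $g_i$ are independent copies of $g\sim N(0,I_T)$.

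**Lemma 2.2** *For large $n$, a Gaussian sample has the following properties except with probability $e^{-TL/2}$.*

(G1) *For every set $\mathcal P\subseteq\mathbb R^T$ defined by at most $T$ strict or weak linear inequalities,*
$$\Big|\tfrac1n\#\{i:g_i\in\mathcal P\}-\mathbb P(g\in\mathcal P)\Big|\le\eta,\qquad \Big\|\tfrac1n\sum_{g_i\in\mathcal P}g_ig_i^T-\mathbb E[gg^T;g\in\mathcal P]\Big\|\le\eta .$$
*In particular, $\|\Xi^T\Xi-I\|\le\eta$.*

(G2) *For every index set $X$, $\frac1n\sum_{i\in X}\|g_i\|^2\le 8T|X|/n+\eta$.*

(G3) *For every unit vector $a$, fewer than $2T$ components of $\Xi a$ have modulus at most $\varepsilon$.*

**Proof.** Sets defined by $T+1$ inequalities form a class of VC dimension $n^{o(1)}$. By the Vapnik-Chervonenkis inequality [21], all their frequencies are within $\eta^2$ of their probabilities, except with probability $e^{-\sqrt n}$.

Let $\phi(g):=\|g\|^2\mathbf 1\{\|g\|^2>8T\}$. Then
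$$\mathbb Ee^{\phi/4}\le1+e^{-T}\mathbb Ee^{3\|g\|^2/8}=1+(2/e)^T\le1+1/n.$$
Hence $\mathbb E\phi\le4/n$, and $\sum_i\phi(g_i)\le\eta n/2$ except with probability $e^{1-\eta n/8}$. This gives (G2).

For a unit vector $a$, the quantity $(a^Tg)^2$ differs by at most $\phi(g)$ from $\int_0^{8T}\mathbf 1\{|a^Tg|>\sqrt t\}\,dt$. The second deviation in (G1) is therefore at most $16T\eta^2+\eta/2+4/n\le\eta$.

For (G3), take an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^T$ points. If $\|\Xi\|\le2$ and (G3) fails, some net point produces $2T$ components of modulus at most $3\varepsilon$. This has probability at most
$$(3/\varepsilon)^Tn^{2T}(3\varepsilon\sqrt n)^{2T}=(27n^3\varepsilon)^T\le e^{-2TL/3}.\qquad\square$$

The following lemma is a quantitative form of the exposure technique in [13, 18].

**Lemma 2.3** *Let $C=\Omega^T\bar C\Omega$, $b=\Omega^T\bar b$ and $z^0=\Omega^T\bar z$, where $\bar C,\bar b,\bar z$ are fixed and have norm at most one, $\operatorname{tr}\bar C=0$ and $\operatorname{tr}\bar C^T\bar C=\rho n$. Let $\zeta,w\sim N(0,I/n)$ be independent of each other and of $\Omega$. Consider a deterministic procedure which receives $\zeta,w,b,z^0$ and then adaptively submits at most $T-4$ vectors $v$, receiving $Cv$ each time.*

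*On an extension of the probability space there are a Gaussian sample $\Xi$ with first columns $\zeta,w$, and mutually orthogonal subspaces $U,V$, such that:*

(P1) *The vectors $b$ and $z^0$ lie in $V$ and in the range of $\Xi$. All submitted vectors and answers lie in $U+V$. Each answer lies in the span of the columns of $\Xi$ and the vectors submitted so far.*

*Moreover, for large $n$ and except with probability $e^{-\sqrt n}$:*

(P2) *For every $v\in V$ there is an $a\in\mathbb R^T$ with $a_1=a_2=0$, $\|a\|=\|v\|$ and $\|v-\Xi a\|\le\eta\|v\|$.*

(P3) *Each of $P_UCP_U$, $P_U(C^TC-\rho I)P_U$, $P_U(CC^T-\rho I)P_U$, $P_UC^Tb$ and $P_UC^Tz^0$ has norm at most $\eta$.*

**Proof.** The procedure amounts to a sequence of multiplications by $\Omega$ and $\Omega^T$, beginning with $\Omega^T\bar b$ and $\Omega^T\bar z$. We maintain orthonormal vectors $a^1,\dots,a^t$ and their images under $\Omega$, so that all multiplications made so far act between the two spans. Given the past, $\Omega$ is a uniform isometry between the orthogonal complements of these spans. There are two ways of exposing a new direction.

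- If $\Omega v$ is required for $v$ outside the first span, let $a^{t+1}$ be the normalized orthogonal component of $v$, and assign it to $U$. Then $\Omega a^{t+1}$ is uniform on the unit sphere of the second complement.
- If $\Omega^Tv$ is required for $v$ outside the second span, let $\Omega a^{t+1}$ be the normalized orthogonal component of $v$, and assign $a^{t+1}$ to $V$. Then $a^{t+1}$ is uniform on the unit sphere of the first complement.

In either case, multiply the uniform vector by an independent length with the appropriate $\chi$-distribution, and add an independent Gaussian component in the old span. The result is an $N(0,I/n)$ vector independent of the past. If a multiplication exposes nothing new, draw such a vector independently.

Call these vectors $\xi_j$ for multiplications by $\Omega^T$, and $\xi_j'$ for multiplications by $\Omega$. Let $\Xi$ consist of $\zeta$, $w$, the $\xi_j$, and further independent columns if necessary. Then (P1) holds.

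The old spans have dimension at most $2T$. By Gaussian concentration, each uniform vector is within $5\eta^2$ of its Gaussian vector, except with probability $e^{-n\eta^4/c}$. With a similar exception, the Hanson-Wright inequality [22] gives
$$|\xi_i'^TX\xi_j'-\delta_{ij}\operatorname{tr}X/n|\le\eta^2\qquad\text{for }X=\bar C,\ \bar C^T\bar C,\ \bar C\bar C^T.$$
Likewise, $\xi_i'^T\bar C^T\bar b$ and $\xi_i'^T\bar C^T\bar z$ have modulus at most $\eta^2$. Since $n\eta^4=n^{3/5}$ and $cT\eta^2\le\eta$, a union bound gives (P2) and (P3). $\square$

### 2.4 Two Gaussian Inequalities

The first inequality will bound the errors from below, and the second from above.

**Lemma 2.4** *Let $h,h'$ have variance one and belong to a centered Gaussian family. Let $\mathcal F$ be generated by some members of the family, and let $f>0$ be the conditional standard deviation of $h$ given $\mathcal F$. For all $\mathcal F$-measurable $Z_0,Z_1$,*
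$$\mathbb E(h'\operatorname{sgn}h-Z_0-Z_1h)^2\ge f^3/c,$$
*where $c$ is absolute. If $|\mathbb Ehh'|\le1/2$, the right-hand side can be replaced by $f/c$.*

**Proof.** Write $h=a+f\gamma$ and $h'=a'+s\gamma+s'\gamma'$. Here $a,a'$ are $\mathcal F$-measurable, and $\gamma,\gamma'$ are independent standard normal variables, independent of $\mathcal F$.

Consider the squared $L^2$-distance of $(a'+s\gamma+s'\gamma')\operatorname{sgn}(\gamma+t)$ from the affine functions of $\gamma$. It is a positive definite quadratic form in $(a',s,s')$, and it depends continuously on $t$. It is therefore uniformly positive definite for $|t|\le1$. Conditioning on $\mathcal F$ shows that the expectation in the lemma is at least $\mathbb E[h'^2;|a|\le f]/c$.

We have $\mathbb P(|a|\le f)\ge f/2$ and $\mathbb P(|h'|\le f/4)\le f/4$. Hence $\mathbb E[h'^2;|a|\le f]\ge f^3/64$, which proves the first claim.

For the second claim we may assume $f\le1/4$. Then $|\mathbb Eh'a|\le3/4$ and $\mathbb Ea^2\ge15/16$, so $\operatorname{Var}(h'\mid a)\ge2/5$. Thus $\mathbb E[h'^2;|a|\le f]\ge f/5$. $\square$

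**Lemma 2.5** *Let $h_*,h,h'$ be jointly Gaussian standard variables with $\mathbb Ehh_*=\cos\theta$ and $\mathbb Eh'h_*=\cos\theta'$, where $\theta,\theta'\in[0,\pi]$. Then*
$$\pi\,\mathbb E[h'h_*;hh_*<0]\le J(\theta',\theta):=\cos\theta'(\theta-\sin\theta\cos\theta)+\sin\theta'\sin^2\theta .$$
*Moreover, $J(\theta',\theta)\le\theta^3+\theta'\theta^2$, and for $\theta,\theta'\le\pi/2$,*
$$J(\theta',\theta)\le2.04\,(1-\cos\theta')+2(\theta-\theta')_+ . \tag{5}$$

**Proof.** Write $h=h_*\cos\theta+\gamma\sin\theta$ with $\gamma$ independent of $h_*$. Polar coordinates give
$$\pi\mathbb E[h_*^2;hh_*<0]=\theta-\sin\theta\cos\theta,\qquad \pi\mathbb E[\gamma h_*;hh_*<0]=-\sin^2\theta.$$
The coefficient of $\gamma$ in $h'$ has modulus at most $\sin\theta'$, and the part of $h'$ independent of $(h_*,\gamma)$ contributes nothing. This proves the first bound. The second follows from $\theta-\sin\theta\cos\theta=2\int_0^\theta\sin^2t\,dt$.

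On $[0,\pi/2]^2$ we have $\partial J/\partial\theta=2\sin\theta\sin(\theta+\theta')\in[0,2]$. It therefore suffices to prove (5) for $\theta=\theta'=t$. Huygens' inequality $3t\le2\sin t+\tan t$ yields
$$J(t,t)=t\cos t-\sin t\cos2t\le\tfrac23(1-\cos t)\sin t\,(2+3\cos t).$$
The maximum of $\sin t\,(2+3\cos t)$ is attained at $\cos t=(\sqrt{19}-1)/6$ and is less than $3.05$. $\square$

## 3 Algorithms and Main Results

In the first algorithm, $\tau$ is balanced and $k_0\ge0$ is the length of the preliminary phase.

**Full-Step Algorithm**

0. Set $z^0:=-\dfrac{\|b\|}{\sqrt{1-\rho}}\,\dfrac{q}{\|q\|}$ and $k:=0$.
1. Set $D_k:=\operatorname{sgn}z^k$.
2. If $k<k_0$, set $z^{k+1}:=b+CD_kz^k$ (splitting step). Otherwise set $z^{k+1}:=z(D_k)$ (Newton step).
3. Set $k:=k+1$ and go to Step 1.

Let $\nu\le\infty$ be the first index $k>k_0$ with $z^k=z^*$. At this index $x(D_{k-1})=x^*$.

For $k_0=0$ the algorithm is exactly the full-step Pang-Qi method started at $x^0=0$, and it can be run without knowing $\tau$ or $\rho$. The splitting steps are those of the classical modulus (Peaceman-Rachford) iteration. They share one factorization of $\tau I+M$.

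**Theorem 3.1** *Let $0<\rho_-\le\rho_+<1$. There is a number $k_0$, depending only on $\rho_+$ and equal to zero if $\rho_+\le3/7$, with the following property. In the model (4) with $\rho(\bar M)\in[\rho_-,\rho_+]$, w.h.p.*
$$\nu=\frac{\log\log n}{\log(3/2)}+O(\log\log\log n).$$
*Moreover, w.h.p., for all $k$ with $(3/2)^k\le\log n/(\log\log n)^2$,*
$$e^{-c(3/2)^k}\le\frac{\|z^k-z^*\|}{\|z^*\|}\le c\,e^{-(3/2)^k/c}. \tag{6}$$
*The constants depend only on $\rho_-$ and $\rho_+$.*

**Corollary 3.2** *Let $G$ be a $p\times n$ matrix with independent standard normal entries, where $p\ge n$ and $n/p\to a\in(0,1]$. Let $d\neq0$ be deterministic. W.h.p., the full-step Pang-Qi method started at the origin solves $\min_{x\ge0}\|Gx-d\|^2$ in $\log\log n/\log(3/2)+O(\log\log\log n)$ iterations.*

**Proof.** Here $M=G^TG/p$ and $q=-G^Td/p$. Since $G\Omega$ has the same law as $G$, conditioning on $G$ puts us in the model (4).

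By the Marchenko-Pastur theorem, $\frac1n\operatorname{tr}(\tau I+M)^{-1}$ converges in probability, together with its derivative, to the positive solution $s(\tau)$ of $\tau=1/s-1/(1+as)$. The limiting balance condition is $\tau s=1/2$, or equivalently $s/(1+as)=1/2$. Differentiation at this point gives $-s'=s^2/(1-a/4)$. Therefore
$$\rho\to-4\tau^2s'-1=\frac a{4-a}\in(0,1/3],$$
and Theorem 3.1 applies with $k_0=0$. $\square$

The preliminary phase cannot be omitted in general.

**Theorem 3.3** *There is an absolute constant $\rho_1<1$ with the following property. Fix $\rho_+\in[\rho_1,1)$. In the model (4) with $\rho(\bar M)\in[\rho_1,\rho_+]$ and $k_0=0$, w.h.p. $\nu>(\log n)^{1/4}$.*

By the example in Subsection 2.1, Theorem 3.3 applies to symmetric matrices with a fixed, sufficiently large condition number.

Our second algorithm follows [6] in pairing Pang-Qi steps with the Fischer merit function $\Psi_F:=\frac12\|\Phi_F\|^2$, where
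$$\Phi_F(x)_i:=\sqrt{x_i^2+F_i(x)^2}-x_i-F_i(x).$$
It differs from the scheme in [6] in two ways. The acceptance test is made after two Newton steps, and the line search always uses the gradient.

**Safeguarded Algorithm**

0. Choose $x^0$ and set $k:=0$.
1. If $\Psi_F(x^k)=0$, stop.
2. Let $\hat x$ be the result of two full Pang-Qi steps from $x^k$. If $\Psi_F(\hat x)\le\frac12\Psi_F(x^k)$, set $x^{k+1}:=\hat x$.
3. Otherwise set $x^{k+1}:=x^k-t\nabla\Psi_F(x^k)$, where $t$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ that decreases $\Psi_F$ by at least $\frac t4\|\nabla\Psi_F(x^k)\|^2$.
4. Set $k:=k+1$ and go to Step 1.

**Theorem 3.4** *Fix $\kappa\ge1$, and suppose that $\|\bar M\|\le\kappa$ and $v^T\bar Mv\ge\|v\|^2/\kappa$ for all $v$. The Safeguarded Algorithm converges to $x^*$ for every $\Omega$ and every $x^0$. Moreover, there are $\delta,c>0$, depending only on $\kappa$, such that w.h.p. in the model (4):*

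(a) *From every $x$ with $\|x-x^*\|\le\delta\|q\|$, full Pang-Qi steps reach $x^*$ in at most $4\log\log n+14$ iterations.*

(b) *From every $x^0$ with $\|x^0\|\le\|q\|$, the Safeguarded Algorithm stops at $x^*$ after at most $2\log\log n+c$ iterations.*

## 4 The Final Iterations

In this section $\tau>0$ is arbitrary and we use planted coordinates. Let $A$ and $B$ be the index sets of $D^*$, and put
$$N:=(I-CD^*)^{-1}(I+CD^*).$$
Let $\Lambda$ be the diagonal matrix which equals $\operatorname{tr}N_{AA}/|A|$ on $A$ and $\operatorname{tr}N_{BB}/|B|$ on $B$. For $Q\ge2$, let $\mathcal R_Q$ be the event

$$\min\{|A|,|B|\}\ge n/3,\qquad\|N\|\le Q,\qquad\Lambda\ge I/Q,\qquad\min\{\|z_A^*\|,\|z_B^*\|\}\ge\|z^*\|/Q .$$

For a signature $D$, define its set of wrong indices, its error and its successor by
$$W(D):=\{i:D_{ii}\ne D^*_{ii}\},\qquad r(D):=\frac{\|z^*_{W(D)}\|}{\|z^*\|},\qquad D^+:=\operatorname{sgn}(\Sigma z(D)).$$
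If $D=\operatorname{sgn}(\Sigma z)$ for some vector $z$, then $z_iz_i^*\le0$ on $W(D)$. Hence

$$r(D)\le\|z-z^*\|/\|z^*\|. \tag{7}$$

**Proposition 4.1** *There is an absolute constant $c_0\ge2$ with the following property. Let $2\le Q\le n^{o(1)}$ be deterministic. On $\mathcal R_Q$, apart from an event of probability $o(1)$, every signature $D$ with $0<r:=r(D)\le(c_0Q)^{-120}$ satisfies*
$$\|z(D)-z^*\|\le4Q^2r\|z^*\|,\qquad r(D^+)\le r\max\{r^{0.3},n^{-1/5}\}. \tag{8}$$
*Newton steps beginning with such a $D$ reach $z^*$ in at most $4\log_+\big(\log n/\log(1/r)\big)+14$ iterations.*

**Proof.** Given $D^*$, replace $\Omega$ by $\Omega R$, where $R$ is an independent Haar element of $SO(A)\times SO(B)$. This preserves the joint law, the matrix $\Lambda$ and the event $\mathcal R_Q$. It replaces $z^*$ by $R^Tz^*$ and $E:=N-\Lambda$ by $R^TER$. We condition on everything except $R$, assume $\mathcal R_Q$, and normalize $\|z^*\|=1$.

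For unit vectors $v,v'$, the function $R\mapsto(Rv)^TE(Rv')$ is $4Q$-Lipschitz in the Frobenius norm. Its mean is zero, since both diagonal blocks of $E$ are traceless. By concentration on products of special orthogonal groups [17, Theorem 5.17], its modulus exceeds $t$ with probability at most $2e^{-nt^2/(cQ^2)}$.

Take a union bound over the $\binom ns$ supports of size $s$, and over pairs of points from a $1/4$-net of size $9^s$ on each support. W.h.p., the rotated matrix then satisfies, for all nonempty index sets $S$ and $s=|S|$,

$$\|E_{SS}\|\le cQ\sqrt{(s/n)\log(en/s)}\le cQ(s/n)^{0.49}. \tag{9}$$

The directions of the two rotated blocks of $z^*$ can be realized as those of $\xi_A$ and $\xi_B$, where $\xi\sim N(0,I_n)$. W.h.p., $\|\xi\|\le2\sqrt n$ and $\min_i|\xi_i|\ge n^{-5/4}$. The probability that at least $s/2$ components of $\xi$ have modulus at most $s/(20n)$ is at most $(e/10)^{s/2}$. We sum this over $s\ge\sqrt n$. It follows that, w.h.p.,

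$$\min_i|z_i^*|\ge n^{-3},\qquad |S|/n\le n^{-1/2}+(cQ\|z_S^*\|)^{2/3}\quad\text{for all }S. \tag{10}$$

The rest of the proof is deterministic. Let $z=z(D)$ and $W=W(D)$, and let $v$ agree with $z$ on $W$ and vanish elsewhere. Then $Dz=D^*(z-2v)$, so (2) gives

$$z^*=(z-v)+Nv=(z-v+\Lambda v)+Ev. \tag{11}$$

By (9) and (10), $\|E_{WW}\|\le1/(2Q)$ when $c_0$ and $n$ are large. The rows of (11) indexed by $W$ therefore give $\|v\|\le2Qr$. Hence $\|z-z^*\|=\|(N-I)v\|\le4Q^2r$.

For $S:=W\cup W(D^+)$, (7) now yields $\|z_S^*\|\le5Q^2r$. Thus $|S|/n\le n^{-1/2}+cQ^2r^{2/3}$. The vector $z-v+\Lambda v$ has the signs of $z$, and on $W(D^+)$ these are opposite to the signs of $z^*$. By (11), $|z_i^*|\le|(Ev)_i|$ on that set. Consequently,
$$r(D^+)\le\|E_{SS}\|\,\|v\|\le cQ^2\big(n^{-0.245}+Qr^{0.326}\big)r .$$
Since $r^{0.026}\le(c_0Q)^{-3}$, this proves (8).

Until $r\le n^{-2/3}$, each step multiplies $\log(1/r)$ by at least $1.3>e^{1/4}$. Twelve more steps give $r<n^{-3}$, which means $D=D^*$ by (10). One further step computes $z^*$. $\square$

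**Proof of Theorem 3.4.** Take $\tau=1$. All constants in this proof depend only on $\kappa$. By (1), $\|C\|\le1-1/c$. Hence $\|N\|\le c$, and $\|z^*\|$ is comparable to $\|q\|$.

For $v=(I-CD^*)u$ we have $v^TNv=\|u\|^2-\|CD^*u\|^2\ge\|v\|^2/c$, so $\Lambda\ge I/c$. The equations defining $x(D^*)$ give
$$M_{AA}z_A^*=-q_A,\qquad(M^{-1})_{BB}z_B^*=-(M^{-1}q)_B .$$
Both $q$ and $M^{-1}q$ have uniform directions independent of $D^*$. Thus w.h.p. both right-hand sides have norm at least $\|q\|/c$. It follows that $\mathcal R_Q$ holds w.h.p. for a constant $Q$. Since $z-z^*=(I-M)(x-x^*)$, part (a) follows from (7) and Proposition 4.1.

For the remaining claims we use the coordinates of the actual problem. Let $H=\Delta_1+\Delta_2M$, where $\Delta_1,\Delta_2\ge0$ are diagonal and $\Delta_1+\Delta_2\ge(2-\sqrt2)I$. With $y=(I+M)v$ we have
$$Hv=\tfrac12(\Delta_1+\Delta_2)(y+\Delta Cy)$$
for a diagonal $\Delta$ with $\|\Delta\|\le1$. Hence $\|H^{-1}\|\le c$.

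We have $\Phi_P(x)=H(x-x^*)$ for such a matrix with $\Delta_1+\Delta_2=I$. We also have $\nabla\Psi_F(x)=-H^T\Phi_F(x)$ for another such matrix. Finally, $\|\Phi_F\|$ and $\|\Phi_P\|$ are comparable with absolute constants [20, Lemma 3.1]. Therefore $\Psi_F(x)$ is comparable to $\|x-x^*\|^2$, and $\|\nabla\Psi_F\|^2\ge\Psi_F/c$.

The squared Fischer function is positively homogeneous of degree two and smooth away from the origin, so $\nabla\Psi_F$ is $c$-Lipschitz. The step sizes in Step 3 are thus at least $1/c$. Every iteration reduces $\Psi_F$ by a fixed factor, which proves global convergence.

If $\|x^0\|\le\|q\|$, then $e_k:=\|x^k-x^*\|/\|q\|$ stays below any prescribed constant after a bounded number of iterations. The formula $x=(y+z)/2$ gives $\|x(D)-x^*\|\le\|z(D)-z^*\|+r(D)\|z^*\|$. For small $e_k$, (7) and (8) therefore imply
$$\|\hat x-x^*\|/\|q\|\le c\,e_k\max\{e_k^{0.3},n^{-1/5}\}.$$
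From then on the test in Step 2 is always passed, and (b) follows from (a). $\square$

## 5 A Gaussian Description of the Iterates

From now on $\tau$ is balanced and $\rho\in[\rho_-,\rho_+]\subset(0,1)$. We scale $q$ so that $\|b\|^2=1-\rho$ and $\|z^0\|=1$. Constants may depend on $\rho_-$ and $\rho_+$, but not on $k$. We write $\tilde O(\omega)$ for a quantity of norm at most $T^c\omega$.

We use planted coordinates with $D^*=\operatorname{sgn}\zeta$, where $\zeta$ is as in Lemma 2.3. Labels are ordered as $*,0,1,2,\dots$. Put $S_*:=\operatorname{sgn}z^*$ and $S_k:=\Sigma D_k$. Then $S_kz^k=|z^k|$ and

$$D_k=D^*S_*S_k. \tag{12}$$

For every label $j$ we have $z^j=\beta_j+Cy^j$. Here $\beta_0=z^0$, all other $\beta_j$ equal $b$, and
$$y^*=\Sigma S_*z^*,\qquad y^0=0,\qquad y^{k+1}=\begin{cases}\Sigma S_kz^{k+1}&\text{for a Newton step,}\\ \Sigma S_kz^k&\text{for a splitting step.}\end{cases}$$

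### 5.1 Simulation by Matrix-Vector Products

To apply Lemma 2.3 we replace each linear solve by a Neumann sum. This may change a few signs, which we repair by means of a list.

Let $K:=\lceil(\log n)^{1/4}\rceil$. A *list* is a deterministic sequence of index sets $X_*,X_0,\dots,X_K$, each of size at most $2^{K+4}T$. The simulation belonging to a list computes $\tilde z^*$, $\tilde z^0=z^0$, $\tilde z^1,\dots,\tilde z^K$ by the exact formulas, with two changes.

- It replaces $z(D)$ by $\sum_{t<m}(CD)^tb$. In doing so it computes both $(CD)^tb$ and $(CD)^tw$ for all $t\le m$.
- In (12) it replaces $S_j$ by $\operatorname{sgn}\tilde z^j$ with the signs in $X_j$ reversed.

A list is *correct up to $k$* if these simulated signatures equal $S_j$ for $j=*,0,\dots,k$.

Each simulation uses at most $2m(K+2)\le T-4$ products. The number of lists is at most
$$(n+1)^{(K+2)2^{K+4}T}=e^{o(TL)}.$$
Hence, w.h.p., the conclusions of Lemmas 2.2 and 2.3 hold for all lists simultaneously, each list having its own $\Xi$, $U$ and $V$.

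The exact signatures are independent of $w$. For a fixed matrix $X$ we have $\mathbb P(\|Xw\|<\|X\|/n)\le n^{-1/2}$ and $\operatorname{Var}(w^TXw)\le2\|X\|^2/n$. Thus, w.h.p.,

$$\|(CD)^m\|\le n\|(CD)^mw\|\qquad\text{for }D=D^*,D_0,\dots,D_K, \tag{13}$$

$$\big|w^TXw-\tfrac1n\operatorname{tr}X\big|\le n^{-1/4}\|X\|\qquad\text{for }X=(I\pm D^*)(N-I). \tag{14}$$

We assume all these events. The rest of this section is deterministic.

### 5.2 One Step

**Lemma 5.1** *Let $\eta\le\omega\le n^{-1/20}$. Suppose that a signature $D$ differs in at most $2\omega n$ places from a product of one or three signatures $\operatorname{sgn}\Xi u$, with nonzero vectors $u$. Then*
$$\Xi^TD\Xi=\tilde O(\omega),\qquad P_VDP_V=\tilde O(\omega). \tag{15}$$
*Suppose also that $D$ satisfies (13) and is used in a simulated solve with result $\tilde z$. Then $z=z(D)$ satisfies*
$$\|z-\tilde z\|\le\varepsilon/2,\qquad\operatorname{dist}(z,V)+\operatorname{dist}(Dz,U)=\tilde O(\omega),\qquad\|z\|=1+\tilde O(\omega).$$
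*In addition, $\|(CD)^m\|\le1/2$, and $\sum_{t\ge1}(CD)^tw$ is within $\tilde O(\omega)$ of a vector in $V$ of norm $O(1)$.*

**Proof.** A product of one or three signs of linear forms is an odd function almost everywhere. It is constant on each of at most eight polyhedra. Hence (G1) and (G2) give the first part of (15), and (P2) gives the second. Since $w$ is a column of $\Xi$, we also obtain
$$\delta:=\eta+\|P_VDP_V\|+\|P_VDw\|=\tilde O(\omega).$$

Fix $\lambda\in(\sqrt{\rho_+},1)$. By (P3), $\|CP_U\|\le\lambda$ and $\|P_UC\|\le\lambda$. Let $v_0$ be $b$ or $w$, and put
$$v_t:=(CD)^tv_0,\qquad s_t:=\|v_t\|,\qquad\alpha_t:=\|P_VDv_t\|.$$
For $t<m$, both $Dv_t$ and $v_{t+1}$ lie in $U+V$. Decomposing them, and using $s_{t+1}\le s_t$, we get

$$s_{t+1}\le\lambda s_t+\alpha_t,\qquad\|P_Uv_{t+1}\|\le\eta s_t+\lambda\alpha_t,\qquad\alpha_{t+1}\le\delta s_t+\lambda\alpha_t. \tag{16}$$

Thus $s_t+\alpha_t/\sqrt\delta$ contracts by the factor $\lambda+\sqrt\delta\le\lambda':=(1+\lambda)/2$. Since $s_0\le2$ and $\alpha_0\le\delta$, we have $s_t\le3\lambda'^{\,t}$ for $t\le m$. Summing (16) gives
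$$\sum_{t=0}^{m}\alpha_t+\sum_{t=1}^m\|P_Uv_t\|=O(\delta).$$

By (13), $\|(CD)^m\|\le3n\lambda'^{\,m}\le\varepsilon^2$. Each full Neumann series equals $(I-(CD)^m)^{-1}$ applied to the sum of its first $m$ terms, so the two differ by $O(\varepsilon^2)$. This proves every claim except the one on $\|z\|$.

Finally, $z=b+CDz$ and (P3) give $\|z\|^2=1-\rho+\rho\|z\|^2+\tilde O(\omega)$. $\square$

Given unit vectors $u_j\in\mathbb R^T$, put $h_j:=u_j^Tg$. Define $Y_*:=|h_*|$ and $Y_0:=0$. Define $Y_{k+1}:=h_{k+1}\operatorname{sgn}h_k$ for a Newton step and $Y_{k+1}:=|h_k|$ for a splitting step.

**Definition 5.1** *For a given list,* stage $k$ holds with accuracy $\omega$ *if there are unit vectors $u_*,u_0,\dots,u_k$, whose first two components vanish, such that for all labels $i,j\le k$:*

(a) *$\|z^j-\Xi u_j\|$, $\operatorname{dist}(z^j,V)$ and $\operatorname{dist}(y^j,U)$ are at most $\omega$;*

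(b) *$S_j$ and $\operatorname{sgn}\Xi u_j$ differ in at most $\omega n$ places;*

(c) *$S_j$ and $\operatorname{sgn}\tilde z^j$ differ in at most $2^{K+4}T$ places;*

(d) $\big|u_i^Tu_j-\beta_i^T\beta_j-\rho\,\mathbb EY_iY_j\big|\le\omega$.

Let $\mu_k$ be the smallest probability of a sign pattern of the $k+3$ variables $e_1^Tg,h_*,h_0,\dots,h_k$.

**Lemma 5.2** *For every list, stage $0$ holds with accuracy $T^c\eta$. Suppose that a list is correct up to $k<K$, that stage $k$ holds with accuracy $\omega\in[\eta,n^{-1/20}]$, and that $\mu_k\ge n^{-1/100}$. Then stage $k+1$ holds with the same $u_*,\dots,u_k$ and with accuracy $T^c\mu_k^{-3/2}\omega$.*

**Proof.** We prove the second claim first, and write $\mu=\mu_k$.

(a) By (12) and property (b) at stage $k$, Lemma 5.1 applies to $D_k$. For a Newton step, that lemma and (P2) give (a) with accuracy $\tilde O(\omega)$.

A splitting step precedes all Newton steps, so it is simulated exactly. Hence $y^{k+1}$ and $z^{k+1}$ lie in $U+V$. By (15), $P_Vy^{k+1}=\tilde O(\omega)$. Then (P3) gives $P_Uz^{k+1}=\tilde O(\omega)$ and
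$$\|z^{k+1}\|^2=1-\rho+\rho\|z^k\|^2+\tilde O(\omega)=1+\tilde O(\omega).$$
Again (P2) yields (a).

(b) and (c). Divide the indices into $2^{k+3}$ classes according to their signs in $D^*,S_*,S_0,\dots,S_k$. By (G1) and stage $k$, each class has at least $(\mu-\eta-(k+2)\omega)n\ge\mu n/2$ elements.

Consider the vectors which, on each class $\mathcal C$, coincide with $\Xi a_{\mathcal C}$ for some $a_{\mathcal C}\in\mathbb R^T$. They form a linear space which contains the columns of $\Xi$ and is invariant under $D^*,D_0,\dots,D_k$. By (P1) and induction over the products, this space contains every vector computed up to and including step $k+1$. Let $a_{\mathcal C}$ be the coefficients of $\tilde z^{k+1}$.

For any $a\neq0$, (G1) shows that at most $\mu n/4$ indices satisfy $|a^Tg_i|\le\mu\|a\|/8$. Therefore
$$\|(\Xi a)_{\mathcal C}\|\ge\mu^{3/2}\|a\|/16$$
for each class. Taking $a=a_{\mathcal C}-u_{k+1}$ and using (a), we find
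$$\|a_{\mathcal C}-u_{k+1}\|=\tilde O(\mu^{-3/2}\omega)=o(1).$$

Two linear forms in $g$ have different signs with probability equal to their angle divided by $\pi$. There are at most $T$ classes. By (G1), $\operatorname{sgn}\tilde z^{k+1}$ and $\operatorname{sgn}\Xi u_{k+1}$ thus differ in $\tilde O(\mu^{-3/2}\omega)n$ places.

Furthermore, $S_{k+1}$ can differ from $\operatorname{sgn}\tilde z^{k+1}$ only where $|\tilde z_i^{k+1}|\le\varepsilon/2$. Since $\|a_{\mathcal C}\|\ge1/2$, (G3) allows fewer than $2T$ such indices in each class. This proves (b) and (c).

(d) Let $\omega'$ be the accuracy obtained so far. By (a) and (P3),
$$u_i^Tu_j=\beta_i^T\beta_j+\rho\,(y^i)^Ty^j+\tilde O(\omega').$$
The factor $\Sigma$ cancels in $(y^i)^Ty^j$. By (a), (b) and (G2), we may replace each $z^l$ in this product by $\Xi u_l$, and each $S_l$ by $\operatorname{sgn}\Xi u_l$, at a cost of $\tilde O(\omega')$. By (G1) the result is $\mathbb EY_iY_j+O(\eta)$.

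For stage $0$, apply Lemma 5.1 to $D^*=\operatorname{sgn}\Xi e_1$ with $\omega=\eta$, and recall that $z^0$ is a unit vector in $V$ and in the range of $\Xi$. The arguments above then apply to the labels $*$ and $0$, using only the two classes determined by $D^*$. They do not require the list to be correct. $\square$

### 5.3 All Sign Histories Occur

Let $f_k$ be the distance of $u_k$ from the span of $u_*,u_0,\dots,u_{k-1}$. By (d), $|u_0^Tu_*|\le\sqrt{1-\rho}+o(1)$, so $f_0^2\ge\rho_-/2$.

**Lemma 5.3** *Let $d:=k+3$, and let $\sigma_k$ be the smallest singular value of the matrix $(e_1,u_*,u_0,\dots,u_k)$. If $f_0,\dots,f_k>0$, then*
$$\sigma_k\ge d^{-d/2}f_0\cdots f_k,\qquad\mu_k\ge\big(\sigma_k/(3d)\big)^d. \tag{17}$$
*If, in addition, stage $k+1$ holds with accuracy $\omega$, then*
$$f_{k+1}^2\ge f_k^3/c-2d\,\sigma_k^{-2}\omega. \tag{18}$$
*For a Newton step with $|u_{k+1}^Tu_k|\le1/2$, the term $f_k^3$ in (18) can be replaced by $f_k$.*

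**Proof.** The singular values are at most $\sqrt d$, and their product is $f_0\cdots f_k$. This gives the bound on $\sigma_k$.

For any sign pattern, the span of the columns contains a vector of norm at most $\sqrt d/\sigma_k$ whose inner products with the columns are the prescribed numbers $\pm1$. The open unit ball around this vector has the same pattern. After scaling, we obtain a ball of radius $\sigma_k/\sqrt d$ which has this pattern and lies within distance $2$ of the origin. Its $d$-dimensional Gaussian measure is at least $(2\pi)^{-d/2}e^{-2}(2\sigma_k/d)^d$, which proves (17).

Choose coefficients $a_j$ with $a_{k+1}=1$ and $\|\sum_ja_ju_j\|=f_{k+1}$. Then $\|a\|^2\le1+\sigma_k^{-2}\le2\sigma_k^{-2}$. Property (d) gives
$$f_{k+1}^2\ge\rho\,\mathbb E\Big(\sum_ja_jY_j\Big)^2-d\,\|a\|^2\omega.$$
Let $\mathcal F$ be generated by the $h_j$ with $j<k$. Given $\mathcal F$, every $Y_j$ with $j\le k$ is an affine function of $h_k$. Apply Lemma 2.4 with $h=h_k$, taking $h'=h_{k+1}$ for a Newton step and $h'=h_k$ for a splitting step. $\square$

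Let $K_1$ be the largest integer with $(3/2)^{K_1}\le\log n/(\log\log n)^2$. For large $n$ we have $K_1<K$.

**Proposition 5.4** *There is a list for which stage $K_1$ holds with accuracy $n^{-1/20}$ and $f_k\ge e^{-c(3/2)^k}$ for all $k\le K_1$.*

**Proof.** Put $\varphi_0:=\sqrt{\rho_-/2}$ and $\varphi_{k+1}^2:=\varphi_k^3/(2c)$, with $c\ge1$ as in (18). Then $\varphi_k\ge e^{-c(3/2)^k}$, with a new constant. Substituting $\varphi_j$ for $f_j$ in (17) gives deterministic lower bounds $\bar\sigma_k$ and $\bar\mu_k$ with
$$\log(1/\bar\sigma_k)\le c(3/2)^k,\qquad\log(1/\bar\mu_k)\le c(k+1)(3/2)^k .$$
Define $\omega_0:=T^c\eta$ and $\omega_{k+1}:=T^c\bar\mu_k^{-3/2}\omega_k$, as in Lemma 5.2. For $k\le K_1$,
$$\log(\omega_k/\eta)\le cK_1\log T+cK_1(3/2)^{K_1}=o(\log n).$$
Hence $\omega_k=n^{-1/10+o(1)}$, while $\varphi_k$, $\bar\sigma_k$ and $\bar\mu_k$ are $n^{-o(1)}$, uniformly in $k\le K_1$.

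We claim that, for every list correct up to $k-1$, stage $k$ holds with accuracy $\omega_k$ and $f_j\ge\varphi_j$ for $0\le j\le k$. For $k=0$ this holds for every list. Lemma 5.2 passes from stage $k$ to stage $k+1$. The last term in (18) is then negligible compared with $\varphi_k^3$, so $f_{k+1}\ge\varphi_{k+1}$. This proves the claim.

It remains to find a correct list. The vector $\tilde z^j$ depends only on the sets preceding $X_j$. If these are correct, property (c) shows that the set of wrong signs of $\tilde z^j$ is an admissible choice for $X_j$. A correct list can therefore be built one label at a time. $\square$

## 6 The Iteration Counts

**Proof of Theorem 3.1.** Take the list from Proposition 5.4 and put $\omega=n^{-1/20}$.

*Lower bounds.* For $k\le K_1$ we have $\|z^k-z^*\|\ge f_k-2\omega\ge f_k/2$, and $\|z^*\|=1+o(1)$. This proves the left inequality in (6). It also shows that
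$$\nu>K_1=\frac{\log\log n}{\log(3/2)}-O(\log\log\log n).$$

*The effect of a Newton step.* Let $\theta_k$ be the angle between $u_k$ and $u_*$. For a Newton step,
$$\mathbb EY_{k+1}Y_*=\cos\theta_{k+1}-2\mathbb E[h_{k+1}h_*;h_kh_*<0].$$
Property (d) for the labels $k+1$ and $*$, together with Lemma 2.5, gives

$$\frac{\pi(1-\rho)}{2\rho}(1-\cos\theta_{k+1})\le J(\theta_{k+1},\theta_k)+O(\omega). \tag{19}$$

We have $1-\cos t\ge t^2/5$ on $[0,\pi]$, and $J(\theta',\theta)\le\theta^3+\theta'\theta^2$. Hence there is a $c_1\ge1$, depending only on $\rho_+$, such that

$$\theta_{k+1}\le\max\{c_1\theta_k^{3/2},\,n^{-1/50}\}. \tag{20}$$

*Reaching a small angle.* Put $\bar\theta:=1/(2c_1^2)$. We show that $\theta_{k_1}\le\bar\theta$ for some bounded $k_1\ge k_0$.

Suppose first that $\rho_+\le3/7$ and $k_0=0$. The factor on the left of (19) is then at least $2\pi/3>2.09$. Since $J(\theta',\theta)\le1$ for $\theta'\ge\pi/2$, we have $\theta_k<\pi/2$ for all $k\ge1$. For these $k$, (5) and (19) yield
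$$0.05\,(1-\cos\theta_{k+1})\le2(\theta_k-\theta_{k+1})_++O(\omega).$$
As long as $\theta_{k+1}>\bar\theta$, the angle therefore decreases by a fixed positive amount in each step. This gives a bounded $k_1$.

For general $\rho_+$ we use the preliminary phase. For a splitting step, (d) gives
$$\|u_{k+1}-u_*\|^2\le\rho\,\mathbb E(|h_k|-|h_*|)^2+4\omega\le\rho_+\|u_k-u_*\|^2+4\omega .$$
A number $k_0$ depending only on $\rho_+$ thus ensures $\theta_{k_0}\le\bar\theta$, and we take $k_1=k_0$.

In both cases, (20) now implies
$$c_1^2\theta_k\le\max\big\{2^{-(3/2)^{k-k_1}},\ c_1^2n^{-1/50}\big\}\qquad(k_1\le k\le K_1).$$
Since $\|z^k-z^*\|\le2\theta_k+2\omega$, the right inequality in (6) follows. By (7),

$$r(D_{K_1})\le\exp\Big(-\frac{\log n}{c(\log\log n)^2}\Big). \tag{21}$$

*Termination.* We verify $\mathcal R_Q$ for $Q=4m$, using Lemma 5.1 with $D=D^*$.

The sizes of $A$ and $B$ are $(\frac12+o(1))n$ by (G1). From $\|CD^*\|\le1$ and $\|(CD^*)^m\|\le1/2$ we get $\|N\|\le4m$. By (15),
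$$\|z_A^*\|^2-\|z_B^*\|^2=(z^*)^TD^*z^*=o(1).$$

By Lemma 5.1 and (P2), the vector $(N-I)w=2\sum_{t\ge1}(CD^*)^tw$ is within $o(1)$ of some $\Xi a$ with $a_2=0$ and $\|a\|=O(1)$. Since $w=\Xi e_2$, (G1) and (15) give $w^T(I\pm D^*)(N-I)w=o(1)$. By (14), both diagonal blocks of $N-I$ have trace $o(n)$. Hence $\Lambda=I+o(1)$, and $\mathcal R_Q$ holds.

Because $\log Q=O(\sqrt{\log n})$, the bound (21) is smaller than $(c_0Q)^{-120}$. Proposition 4.1 shows that $O(\log\log\log n)$ further steps reach $z^*$. $\square$

**Proof of Theorem 3.3.** We take $\rho_1\ge1/2$, so that we may use $\rho_-=1/2$. Put $\delta:=5\sqrt{1-\rho}$. We repeat the induction of Proposition 5.4 up to stage $K$, with the hypotheses

$$|u_i^Tu_j|\le\delta\quad(i\ne j),\qquad f_j\ge\varphi, \tag{22}$$

where $\varphi>0$ is a small constant. They hold at stage $0$.

Under (22), the bounds (17) give $\log(1/\mu_k)\le c(k+3)^2\log(k+3)$ and $\sigma_k=n^{-o(1)}$. The accuracies supplied by Lemma 5.2 therefore satisfy
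$$\log(\omega_k/\eta)\le cK\log T+cK^3\log K=o(\log n).$$
It remains to pass (22) from stage $k$ to stage $k+1$.

For a label $l\le k$, put $t_l:=u_{k+1}^Tu_l$ and $G_l:=Y_l\operatorname{sgn}h_k$. By (d),
$$|t_l|\le\sqrt{1-\rho}+|\mathbb Eh_{k+1}G_l|+\omega_{k+1}.$$
We have $G_0=0$. Every other $G_l$ is a function of a subvector $h_I$ of $(h_*,h_0,\dots,h_k)$ with at most three components. If $\Gamma$ is the covariance matrix of $h_I$, Gaussian regression gives
$$\mathbb Eh_{k+1}G_l=t_I^T\,\Gamma^{-1}\mathbb E[h_IG_l].$$

Up to relabeling, only two functions occur:

- $|h_a|\operatorname{sgn}h_b$, when $l=*$ or $l=k\ge1$;
- $h_a\operatorname{sgn}h_b\operatorname{sgn}h_{b'}$ with three distinct labels, when $1\le l<k$.

At $\Gamma=I$, the vector $\Gamma^{-1}\mathbb E[h_IG_l]$ has $\ell_1$-norm $2/\pi$ in the first case and $0$ in the second. It depends continuously on $\Gamma$. Choose the absolute constant $\rho_1$ so that $\delta\le1/2$ and this norm is at most $3/4$ under (22). Then
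$$\max_l|t_l|\le\sqrt{1-\rho}+\tfrac34\max_l|t_l|+\omega_{k+1}.$$
Since $\rho\le\rho_+$, it follows that $\max_l|t_l|\le\delta$ for large $n$.

The last statement of Lemma 5.3 now gives $f_{k+1}^2\ge\varphi/c-o(1)\ge\varphi^2$, provided $\varphi$ was chosen small enough. This completes the induction, and a correct list exists as before.

For all $k\le K$ we obtain $\|u_k-u_*\|\ge1$, and hence $\|z^k-z^*\|\ge1-o(1)$. Thus $\nu>K$. $\square$

## 7 Final Remarks

For randomly rotated positive definite problems with $\rho$ bounded away from $0$ and $1$, we have turned the finite termination of the Pang-Qi direction into an iteration count with an exact leading constant. Theorems 3.1 and 3.3 also show that a bounded preliminary phase can reduce this count from at least a power of $\log n$ to a multiple of $\log\log n$.

The order $3/2$ has a simple interpretation. At relative error $\theta$, a fraction of order $\theta$ of the indices is classified wrongly. Each of these components has relative size of order $\theta$. The next error is proportional to their joint norm, which is of order $\theta^{3/2}$.

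Some questions remain open. We do not claim that $3/7$ is the largest value of $\rho$ for which the preliminary phase can be omitted, and Theorem 3.3 does not decide whether the method eventually terminates. Theorem 3.4(b) concerns our two-step variant, not the one-step acceptance test of [6]. Finally, the model (4) produces dense linear problems. The sparse nonlinear test problems of [6], and the corresponding count for the Fischer-Qi direction of [4, 6], are not covered.
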